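# GRADED CERTIFICATION FOR SAFE UPGRADE PLANNING: THE OPTIMAL COST UP TO AN ADDITIVE CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An upgrade planner needs evidence that its answer is correct. It also needs some evidence that no cheaper certificate was available. We price both needs for a known graph whose edits share $p$ unknown signs, and determine the optimal expected number of queries up to an additive term that does not depend on the error level $\delta$. The optimum is the fixed point of a contraction built from covering linear programs. One policy attains it on all feasible and infeasible instances, for every $\delta$. Any substantial saving on one instance forces an exponentially larger loss on another. With $\ell=\log(1/\delta)$, the optimum has a finite expansion
$$\kappa_1\ell+\kappa_2\log\ell+\kappa_3\log\log\ell+\cdots+O(1).$$
There are at most $p$ terms, an explicit recursion gives every coefficient, and all $p$ terms can be present. No uniqueness or nondegeneracy assumption is needed. A selective variant has the same expansion and a finite-confidence bound that is unaffected by routes more expensive than the best positive one.

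## 1 INTRODUCTION

Checking an upgrade to high confidence is expensive, so it matters which upgrade is checked. Finding the cheapest one requires tests of its own. Those tests can also be chosen well or badly, and choosing them requires further tests. This paper determines how far that regress goes and what each step costs.

We use the model of *Selective Certification for Safe Upgrade Planning* (Anonymous, 2026). Theorem 1 of that paper adapts the explore–verify method of Karnin (2016) to labeled graphs. On a feasible instance $\theta$, its policy uses at most
$$C_\theta\ell+\Big(\sum_{j\in S_\theta}c_j\Big)\log\ell+O(1)$$
queries in expectation. Here $c_j$ is the information cost of label $j$, $C_\theta$ is the cost of the cheapest positive route, and $S_\theta$ is the set of labels reached by an optimistic search. The matching lower bound covers only the first term. On infeasible instances the guarantee is $O(\ell)$. General results on multiple-answer exploration identify the leading coefficient (Degenne & Koolen, 2019) and give finite-confidence upper bounds (Poiani et al., 2026), but they do not determine the later terms.

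We close the gap to a constant on every instance. The main idea is to treat wasted work as a second kind of error. An alternative that makes the answer wrong must be excluded with evidence $\ell$. An alternative that merely allows a saving of $x$ queries must be excluded with evidence about $\log x$. The savings depend on the optimal costs themselves, so these requirements form a fixed-point equation. Theorem 1 shows that its solution is attainable and cannot be improved. Theorem 2 solves it asymptotically.

Section 4 removes the dependence on expensive irrelevant routes and extends the result to other answer sets and noise laws. Section 5 shows that neither the number of terms nor the order of the remainder can be reduced.

## 2 THE UPGRADE CONTRACT AND ITS BENCHMARK

**Routes, signs, and queries.** A finite directed acyclic graph has a start node and a set of terminals that does not contain the start. Each edge carries a label in $[p]$. A route from the start to a terminal is *eligible* if its gain under positive signs reaches a prescribed target $u$. Let $U(P)$ be the set of labels on a route $P$.

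The unknown signs form a vector $\theta\in\Theta=\{-1,+1\}^p$. Any label $j$ may be queried at any time, giving a fresh observation $Y\sim\mathcal N(\theta_j\gamma_j,\sigma^2)$. The numbers $\gamma_j>0$ and $\sigma>0$ are known. For a vector $x$, write $x(S)=\sum_{j\in S}x_j$. Define
$$\ell=\log\frac1\delta,\qquad c_j=\frac{\sigma^2}{2\gamma_j^2},\qquad d_j=c_j+1,\qquad H=\sum_{j=1}^p d_j.\tag{1}$$
The cost of a route is $c(P)=c(U(P))$. Let $C_\theta$ be the least cost of an eligible route whose labels are all positive. If there is none, $\theta$ is *infeasible* and $C_\theta=\infty$.

**Correct answers and fractional blocking.** The set $I(\theta)$ of correct answers consists of the positive eligible routes, or of the single answer "infeasible" if there are none. A policy is *$\delta$-correct* if, for every $\theta$, it stops with an answer in $I(\theta)$ with probability at least $1-\delta$. Its total number of queries is $N$. Our policies deploy only the route they output, so correctness includes deployment safety.

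The *fractional blocking cost* is
$$F_\theta=\min\Big\{c\cdot x:\ x\ge0,\ \sum_{j\in U(P):\,\theta_j=-1}x_j\ge1\ \text{ for every eligible }P\text{ with }c(P)<C_\theta\Big\}.\tag{2}$$
On a feasible instance this program blocks the cheaper routes. On an infeasible instance it blocks all eligible routes.

**The benchmark.** Let $D_{\theta\lambda}=\{j:\theta_j\ne\lambda_j\}$ and $\psi(x)=\log(1+x^+/(4H))$. Given tentative costs $v\in\mathbb R^\Theta$, an instance $\theta$, and an answer $i\in I(\theta)$, the evidence required against $\lambda$ is
$$b_\lambda=\begin{cases}\ell,& i\notin I(\lambda),\\ \psi(v_\theta-v_\lambda),& i\in I(\lambda).\end{cases}\tag{3}$$
The cheapest way to meet these requirements costs
$$\Phi(v)_\theta=\min_{i\in I(\theta)}\ \min\big\{c\cdot a:\ a\ge0,\ a(D_{\theta\lambda})\ge b_\lambda\text{ for all }\lambda\ne\theta\big\}.\tag{4}$$
The map $\Phi$ is a contraction (Lemma 7). Its fixed point $V$ is our benchmark. For each $\theta$, fix a pair $(i^\theta,a^\theta)$ attaining (4) at $v=V$.

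**Worked example.** One route is a single edge with label 1. A second route has two edges, with labels 2 and 3. Take $c=(4,2,1)$ and $\theta=(+,-,+)$.

The planner must certify label 1, at cost $4\ell$. If label 2 were positive, the second route would save about $\ell$ queries, so label 2 needs evidence $\log\ell$. If label 3 were negative, it would block the second route at half the price and save about $\log\ell$ queries, so label 3 needs evidence $\log\log\ell$. Proposition 5 confirms that
$$V_\theta=4\ell+2\log\ell+\log\log\ell+O(1).$$

## 3 GRADED EXPLORE–VERIFY WITH A MATCHING CONVERSE

An observation of label $j$ has log-likelihood ratio $X=2\gamma_jY/\sigma^2$. For a proposed sign $\eta_j$, an *$(\eta_j,a_j,B)$-test* sums fresh values of $\eta_jX$. It *passes* when the sum is at least $a_j$ and *fails* when the sum is at most $-B$. If $a_j=0$, it passes without a query. *Screening at level $B$* means running a $(+,B,B)$-test and reporting $+$ on a pass and $-$ on a failure. Set $B=\log(4p)$.

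> **Graded–Certify, one epoch**
> 1. Screen every label at level $B$. Call the resulting sign vector $\eta$.
> 2. Start an $(\eta_j,a^\eta_j,B)$-test for each label $j$. Interleave the tests by scheduling the $n$th query of label $j$ at clock time $n/d_j$.
> 3. At the first failure, discard all data and begin a new epoch.
> 4. If every test passes, output $i^\eta$.

**Theorem 1 (Optimal cost at every confidence level).** *The following statements hold for every graph, target, set of gaps, and $\delta\in(0,1)$.*

*(a) Graded–Certify is $\delta$-correct. On every sign assignment,*
$$|\mathbb E_\theta N-V_\theta|\le H(3\log p+15).\tag{5}$$

*(b) Let $\mathcal S$ be the set of feasible assignments, the set of infeasible assignments, or all of $\Theta$. Suppose a $\delta$-correct policy satisfies $\mathbb E_\lambda N\le V_\lambda+r$ for all $\lambda\in\mathcal S$, where $0\le r<\infty$. Then, for every $\theta\in\mathcal S$,*
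$$\mathbb E_\theta N\ge V_\theta-H(2\log p+4)-2H\log(1+r/H).\tag{6}$$

*(c) Let $\pi$ be a prior with $\pi_\theta\le\rho\pi_\lambda$ whenever $|D_{\theta\lambda}|=1$. Every $\delta$-correct policy satisfies*
$$\sum_\theta\pi_\theta\mathbb E_\theta N\ge\sum_\theta\pi_\theta V_\theta-H\big(2\log(\rho p)+4\big).\tag{7}$$

**Why the bounds meet.** Interleaving makes a wrong guess fail early, at an expected cost that does not depend on $\delta$. A wrong guess $\eta$ survives with probability at most $\exp(-a^\eta(D_{\eta\theta}))$. The two cases of (3) make this small enough to control both a wrong answer and an unnecessarily expensive certificate. Conversely, the terminal likelihood ratios of any efficient policy nearly satisfy the constraints of (4), run by run. Appendix B gives both arguments.

**Solving the fixed point.** The dual feasible set of (4) is the polytope
$$\mathcal Y_\theta=\Big\{y\in\mathbb R_+^{\Theta\setminus\{\theta\}}:\ \sum_{\lambda:\,j\in D_{\theta\lambda}}y_\lambda\le c_j\text{ for all }j\Big\}.$$
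For $i\in I(\theta)$, sort the alternatives into disjoint levels:
$$\begin{aligned}\Lambda_1&=\{\lambda:\ i\notin I(\lambda)\},\\ \Lambda_{k+1}&=\{\lambda:\ i\in I(\lambda),\ \kappa_m(\lambda)=\kappa_m(\theta)\text{ for }m<k,\ \kappa_k(\lambda)<\kappa_k(\theta)\}.\end{aligned}\tag{8}$$
The coefficients are defined by lexicographic optimization:
$$\big(\kappa_1(\theta),\dots,\kappa_k(\theta)\big)=\operatorname*{lexmin}_{i\in I(\theta)}\ \operatorname*{lexmax}_{y\in\mathcal Y_\theta}\ \big(y(\Lambda_1),\dots,y(\Lambda_k)\big).\tag{9}$$
This is a recursion in $k$, because $\Lambda_k$ uses only earlier coefficients and truncation commutes with lexicographic optimization. It does not involve $\delta$.

Put $L_1=\ell$ and $L_{k+1}=\log L_k$. Asymptotic statements fix the graph and gaps and let $\delta\downarrow0$.

**Theorem 2 (Complete expansion).** *For every sign assignment,*
$$V_\theta=\sum_{k=1}^p\kappa_k(\theta)L_k+O(1).\tag{10}$$
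*The coefficients are nonnegative, and once one vanishes, all later ones vanish. If $\theta$ is feasible, then $\kappa_1(\theta)=C_\theta$ and $\kappa_2(\theta)=F_\theta$. If $\theta$ is infeasible, then $\kappa_1(\theta)=F_\theta$ and*
$$\kappa_2(\theta)=\min\{c\cdot x:\ x\ge0,\ x(S)\ge1\text{ for every set }S\text{ of positive labels whose reversal lowers }F_\theta\}.$$

**In what sense is every term optimal?** A policy tuned to one instance can skip the later terms there and lose heavily elsewhere. Optimality must therefore refer to several instances at once. Suppose a family of $\delta$-correct policies has cost at most $\sum_{m<k}\kappa_m(\lambda)L_m+O(L_k)$ on every $\lambda\in\mathcal S$. Applying (6) with $r=O(L_k)$ gives
$$\mathbb E_\theta N\ge\sum_{m\le k}\kappa_m(\theta)L_m-O(L_{k+1})\qquad\text{for every }\theta\in\mathcal S.$$
Thus matching the first $k-1$ terms in this sense forces the $k$th.

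The same profile is forced by average-case efficiency. Suppose a family is within $O(1)$ of the least average cost under one fixed prior $\pi$ of full support. Put $r=\max_\lambda(\mathbb E_\lambda N-V_\lambda)^+$. Parts (a) and (b) give $r\min_\theta\pi_\theta\le O(1)+2H\log(1+r/H)$, so $r=O(1)$. By (6), the family has expansion (10) on every instance.

**What is gained over Selective–Certify?** In Anonymous (2026), the set $S_\theta$ contains the labels of a positive route of cost $C_\theta$. Its negative labels meet every cheaper eligible route. Hence
$$F_\theta\le c(S_\theta)-C_\theta,$$
and our coefficient of $\log\ell$ is strictly smaller on every feasible instance. The case $k=2$ above shows that no policy with that paper's guarantee can reduce it further. On infeasible instances, the leading coefficient can improve by a factor of order $p$ (Proposition 6).

**Relation to earlier theory.** Guessing and then verifying is due in this form to Karnin (2016), and the graph model is due to Anonymous (2026). The coefficient $\kappa_1$ specializes the characteristic time of Chernoff (1959) and Degenne & Koolen (2019). We do not claim it as new, even on infeasible instances. For parallel edges with unknown gaps, Li & Cheung (2026) give finite-confidence bounds that match up to polylogarithmic factors. Our bounds match additively on all graphs, but assume known gaps.

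The program for $\kappa_2$ has the form of the regret constant of Graves & Lai (1997), with $\ell$ as the horizon. The closest precedent for a third term is Jun & Zhang (2020). They resolve conflicts between exploration plans with a second, weaker confidence set, and prove that a $\log\log n$ term is necessary in a structured bandit with horizon $n$.

Keener (1984), Lalley & Lorden (1986), and Peng & Cheng (2026) study higher-order costs caused by fluctuations of the likelihood ratios. Peng & Cheng also convert a test into an evidence certificate with bounded expected shortfall, and our converse contains a step of that kind. Fluctuations cost only a constant here, because each label can be stopped at its own boundary. The contributions of this paper are the fixed-point characterization, its two-sided remainder independent of $\delta$, and the expansion to all orders.

## 4 THE SAME PROCEDURE UNDER TWO FURTHER CONTRACTS

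The remainder in (5) includes labels that occur only on expensive routes. Screening in stages removes them. For feasible $\theta$, let $J_\theta$ be the set of labels on eligible routes of cost at most $C_\theta$. For infeasible $\theta$, let $J_\theta=[p]$. Write $H_\theta=d(J_\theta)$.

**Theorem 3 (No charge for expensive routes).** *There are numbers $\widetilde V_\theta=V_\theta+O(1)$ and a $\delta$-correct policy such that, for every $\delta\in(0,1)$ and every $\theta$,*
$$\mathbb E_\theta N\le\widetilde V_\theta+64H_\theta\log_2(2H_\theta).\tag{11}$$
*On a feasible instance, the right side does not change when routes of cost greater than $C_\theta$ are added, however many new labels they carry. Moreover,*
$$\widetilde V_\theta\le C_\theta\ell+F_\theta\log(1+\ell)+H_\theta\log\big(1+\log(1+\ell)\big).\tag{12}$$

Bounds (11) and (12) have no hidden constants, so they also apply to growing graphs and shrinking gaps.

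**Proposition 4 (Other answers and noise laws).** *Let the sets $I(\theta)$ be arbitrary nonempty subsets of a finite answer set. Let label $j$ have law $\nu_j^{\theta_j}$, where $\nu_j^+$ and $\nu_j^-$ are distinct and mutually absolutely continuous. Assume that $X_j=\log(d\nu_j^+/d\nu_j^-)$ is square integrable under both laws. Put $c_j^\pm=1/\mathrm{KL}(\nu_j^\pm\|\nu_j^\mp)$, and choose $d_j$ so that*
$$c_j^\pm\le d_j,\qquad (c_j^\pm)^2\,\mathbb E_\pm X_j^2\le2d_j.$$
*Use the costs $c_j^{\theta_j}$ in the programs at $\theta$. Then Theorem 1 holds with $\mathcal S=\Theta$, and (10) holds with the coefficients (9).*

In particular, the result covers the evaluation of any Boolean function from noisy bit queries.

## 5 EXTREMAL EXAMPLES

### 5.1 All $p$ terms can occur

The *ladder* has start $v_0$, one terminal, and one edge for each label in $[p]$. Edge $2m+1$ joins $v_m$ to the terminal. Edge $2m+2$ joins $v_m$ to $v_{m+1}$, except that edge $p$ always ends at the terminal. Take $u=0$.

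**Proposition 5 (Full depth).** *On the ladder, suppose $c_k>\sum_{j>k}c_j$ for every $k$. Let $\theta^*$ be positive on odd labels and negative on even labels. Then*
$$V_{\theta^*}=c_1L_1+c_2L_2+\dots+c_pL_p+O(1).$$

The condition on $c$ is open, so the long expansion is not caused by a coincidence among the gaps.

### 5.2 The remainder has the right order

Let $p=2m$, $c_j=1$, and $u=0$. The *threshold graph* has a separate route for each $m$-element set of labels. Here $H=4m$.

**Proposition 6 (Sharp remainder and fractional saving).** *On the threshold graph with $\delta\le1/2$, every $\delta$-correct policy has an instance with*
$$\mathbb E_\theta N\ge V_\theta+m\big(\tfrac12\log(m+1)-2\big).$$
*On the all-negative instance, $\kappa_1=2$, whereas every integral blocking set costs at least $m+1$.*

Thus $H\log p$ in (5) cannot be replaced by a quantity of smaller order. The logarithmic factor is the familiar one from noisy threshold computation (Feige et al., 1994; Wang et al., 2024).

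## 6 SCOPE AND CONCLUSION

The results assume two known observation laws per label and access to every diagnostic before deployment. They concern queries, not running time. Computing $V$ directly involves exponentially many programs, and even $C_\theta$ is NP-hard to compute (Hassin et al., 2007). The deep terms of (10) become visible only at extremely small $\delta$. At ordinary confidence levels, the relevant statements are (5)–(7) and (11).

Under these assumptions, the cost of safe upgrade planning is determined up to an additive constant. The first term pays for the answer. Each later term pays for checking that the previous one was spent well, and the process ends after at most $p$ terms.

## A CLASSICAL TOOLS AND THE FIXED POINT

Write $x^\pm=\max\{\pm x,0\}$. Under $\theta$, an increment $\theta_jX$ of label $j$ has mean $1/c_j$ and variance $2/c_j$. Therefore
$$c_j\le d_j,\qquad c_j^2\,\mathbb E X^2=1+2c_j\le2d_j.\tag{13}$$

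We use Wald's identity and two other standard facts.

**Change of measure** (Wald, 1945). Let $Z_j$ be the sum of all increments $X$ observed from label $j$ when a policy stops. Put $Z_{\theta\lambda}=\sum_{j\in D_{\theta\lambda}}\theta_jZ_j$. For every nonnegative function $G$ of the stopped transcript,
$$\mathbb E_\theta[e^{-Z_{\theta\lambda}}G;\,N<\infty]=\mathbb E_\lambda[G;\,N<\infty].\tag{14}$$

**Overshoot** (Lorden, 1970). Consider a random walk with independent increments distributed as $X$, with mean $\mu>0$. Its expected overshoot at first passage over any level $a\ge0$ is at most $\mathbb E[(X^+)^2]/\mu$.

**Lemma 7 (Stability of the benchmark).** *The map $\Phi$ is $\frac12$-Lipschitz in the maximum norm. Its unique fixed point satisfies $0\le V_\theta\le H\ell$. For every $v$,*
$$\|V-v\|_\infty\le2\|\Phi(v)-v\|_\infty.\tag{15}$$
*Also, $a^\theta(D_{\theta\lambda})\ge\psi(V_\theta-V_\lambda)$ for every $\lambda\ne\theta$.*

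*Proof.* Each $D_{\theta\lambda}$ in (4) is nonempty. Adding $\varepsilon$ to every coordinate of $a$ therefore compensates for increasing every $b_\lambda$ by $\varepsilon$, at a cost of at most $H\varepsilon$. The function $\psi$ is $1/(4H)$-Lipschitz. Replacing $v$ by $v'$ thus changes each $b_\lambda$ by at most $\|v-v'\|_\infty/(2H)$. This proves the contraction property, and Banach's theorem gives the fixed point and (15).

If $v\in[0,H\ell]^\Theta$, then $\psi(v_\theta-v_\lambda)\le\log(1+\ell)\le\ell$. The vector $a=(\ell,\dots,\ell)$ is then feasible, so $\Phi$ preserves this cube and $V$ lies in it. The same inequality proves the last claim when $i^\theta\notin I(\lambda)$. In the other case that claim is a constraint of (4). ∎

## B FINITE-CONFIDENCE COMPLEXITY

### B.1 The converse

*Proof of Theorem 1(b) and (c).* Consider a $\delta$-correct policy with output $\hat\imath$ and finite expected cost on $\mathcal S$. Any assignment that shares a correct answer with a member of $\mathcal S$ also belongs to $\mathcal S$.

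**Replacing time by evidence.** Put $W=\sum_jc_j|Z_j|$ and fix $\theta\in\mathcal S$. Wald's identity gives $\mathbb E_\theta N=\sum_jc_j\mathbb E_\theta[\theta_jZ_j]$. By (14), $\mathbb E_\theta e^{-\theta_jZ_j}\le1$. Since $z^-\le e^{-z-1}$ and $|z|=z+2z^-$, we obtain
$$\mathbb E_\theta W\le\mathbb E_\theta N+H.\tag{16}$$
Define $\Delta_\theta=\mathbb E_\theta(V_\theta-W)^+$ and $t_\theta=\mathbb E_\theta(W-V_\theta)^+$. Both are finite, and (16) gives
$$\mathbb E_\theta N\ge V_\theta-H-\Delta_\theta,\qquad t_\theta\le(\mathbb E_\theta N-V_\theta)+H+\Delta_\theta.\tag{17}$$

**A feasible point on each run.** Fix $w\ge1$, and put
$$G_\lambda=1+\frac{\mathbf 1\{\hat\imath\notin I(\lambda)\}}{\delta}+\mathbf 1\{\lambda\in\mathcal S\}\frac{(W-V_\lambda)^+}{4H},\qquad \xi=\log\sum_{\lambda\in\Theta}w^{-|D_{\theta\lambda}|}e^{-Z_{\theta\lambda}}G_\lambda.$$
The term $\lambda=\theta$ shows that $\xi\ge0$. We claim that on every stopped run,
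$$(V_\theta-W)^+\le\tfrac43H(\xi+\log w).\tag{18}$$

If $\hat\imath\notin I(\theta)$, the same term gives $\xi\ge\ell$, and (18) follows from $V_\theta\le H\ell$.

Otherwise, put $\varepsilon=(V_\theta-W)^+/(4H)$ and
$$a_j=(\theta_jZ_j)^++\log w+\xi+\varepsilon.$$
For $\lambda\ne\theta$, keeping only the $\lambda$ term in $\xi$ yields
$$a(D_{\theta\lambda})\ge Z_{\theta\lambda}+|D_{\theta\lambda}|\log w+\xi+\varepsilon\ge\log G_\lambda+\varepsilon.$$
If $\hat\imath\notin I(\lambda)$, the right side is at least $\ell$. If $\hat\imath\in I(\lambda)$, then $\lambda\in\mathcal S$, and the right side is at least $\psi(W-V_\lambda)+\varepsilon\ge\psi(V_\theta-V_\lambda)$. Hence $(\hat\imath,a)$ is feasible in (4) at $v=V$. It follows that
$$V_\theta\le c\cdot a\le W+H(\xi+\log w)+\tfrac14(V_\theta-W)^+,$$
which proves (18).

Take expectations in (18), and apply Jensen's inequality, (14), and $\delta$-correctness. This gives
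$$\Delta_\theta\le\frac43H\log\Big[w\sum_\lambda w^{-|D_{\theta\lambda}|}\Big(2+\frac{t_\lambda}{4H}\Big)\Big],\tag{19}$$
where $t_\lambda$ is read as zero outside $\mathcal S$.

**Part (b).** Take $w=p$ and $\Delta=\max_{\theta\in\mathcal S}\Delta_\theta$. We have $\sum_\lambda p^{-|D_{\theta\lambda}|}=(1+1/p)^p\le e$. By (17) and (19),
$$\Delta\le\frac43H\log\Big[ew\Big(\frac94+\frac{r+\Delta}{4H}\Big)\Big]\le\frac43H\Big[\log\frac{9ew}{4}+\log\Big(1+\frac rH\Big)+\frac{\Delta}{9H}\Big].\tag{20}$$
Move the last term to the left side. Since $\frac{36}{23}<2$ and $\frac{36}{23}\log\frac{9e}4<3$,
$$\Delta\le H\big[2\log w+3+2\log(1+r/H)\big].\tag{21}$$
Combining this with (17) proves (6).

**Part (c).** The prior has full support. We may assume $\sum_\theta\pi_\theta\mathbb E_\theta N\le\sum_\theta\pi_\theta V_\theta$, so all expected costs are finite. Take $\mathcal S=\Theta$, $w=\rho p$, and $\Delta=\sum_\theta\pi_\theta\Delta_\theta$.

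Since $\pi_\theta\le\rho^{|D_{\theta\lambda}|}\pi_\lambda$, we have $\sum_\theta\pi_\theta w^{-|D_{\theta\lambda}|}\le e\pi_\lambda$. Also, (17) gives $\sum_\lambda\pi_\lambda t_\lambda\le H+\Delta$. Average (19) over $\pi$ and use Jensen's inequality again. The result is (20) with $r=0$. Now (21) and (17) prove (7). ∎

### B.2 Interleaved tests

**Lemma 8 (One test).** *Let $\tau$ be the length of an $(\eta_j,a_j,B)$-test.*

*(i) If $\eta_j=\theta_j$, then $\mathbb P(\mathrm{fail})\le e^{-B}$, $\mathbb E\tau\le d_j(a_j+2)$, and $\mathbb E[\tau;\mathrm{fail}]\le e^{-B}d_j(B+2)$.*

*(ii) If $\eta_j\ne\theta_j$, then $\mathbb P(\mathrm{pass})\le e^{-a_j}$ and $\mathbb E\tau\le d_j(B+2)$.*

*(iii) In both cases, $\mathbb E[\tau-c_ja_j;\mathrm{pass}]\le2d_j$.*

*Proof.* The case $a_j=0$ is immediate, so let $a_j>0$. Use subscripts 1 and 0 for the laws under which $\eta_j$ is right and wrong. Let $S_\tau$ be the terminal sum. The stopped likelihood ratio of law 1 to law 0 is $e^{S_\tau}$, which gives both probability bounds.

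The walk has nonzero drift, so $\tau$ has finite mean. On a pass, $\tau$ is the first passage time over $a_j$. On a failure, $S_\tau<0$. Wald's identity, the overshoot bound, and (13) give
$$\mathbb E_1\tau=c_j\mathbb E_1S_\tau\le c_j\mathbb E_1[S_\tau;\mathrm{pass}]\le c_ja_j\mathbb P_1(\mathrm{pass})+2d_j.$$
This proves the length bound in (i), and (iii) under law 1. Applying the same argument to the negated walk gives $\mathbb E_0\tau\le d_j(B+2)$.

Finally, change of measure gives
$$\mathbb E_1[\tau;\mathrm{fail}]\le e^{-B}\mathbb E_0\tau,\qquad \mathbb E_0[\tau;\mathrm{pass}]\le e^{-a_j}\mathbb E_1\tau\le e^{-a_j}d_j(a_j+2)\le2d_j.$$
These are the remaining claims. ∎

**Lemma 9 (One verification).** *Run the interleaved tests for a fixed guess $\eta$ on a label set $J$ with $d(J)\le h$, using targets $a$ supported on $J$. Stop at the first failure. Let $M$ be the number of queries, let $A$ be the event that all tests pass, and put $D=D_{\eta\theta}\cap J$. Then $\mathbb P_\theta(A)\le e^{-a(D)}$. If $D$ is empty, then $\mathbb P_\theta(A)\ge1-|J|e^{-B}$. In all cases,*
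$$\mathbb E_\theta M\le(c\cdot a)\mathbb P_\theta(A)+2h+h(B+2)\big(|D|+|J|e^{-B}\big).\tag{22}$$

*Proof.* Run each test to completion on its own independent stream, and let $\tau_j$ be its length. The probability bounds follow from Lemma 8. On $A$ we have $M=\sum_j\tau_j$. Independence and Lemma 8(iii) give
$$\mathbb E[M-c\cdot a;A]=\sum_{j\in J}\mathbb E[\tau_j-c_ja_j;\,j\text{ passes}]\prod_{k\in J\setminus\{j\}}\mathbb P(k\text{ passes})\le2h.$$
At most $ht$ queries are scheduled by clock time $t$. If test $j$ fails, the verification has ended by time $\tau_j/d_j$. Hence
$$M\mathbf 1_{A^c}\le h\sum_{j\in J}\frac{\tau_j}{d_j}\mathbf 1\{j\text{ fails}\}.$$
Lemma 8(i) and (ii) bound its expectation by the last term of (22). ∎

### B.3 Summing the epochs

*Proof of Theorem 1(a).* Epochs are independent and identically distributed. Let $\alpha$ be the probability that an epoch produces an answer. The total expected cost and the total error probability are their one-epoch values divided by $\alpha$.

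Since $pe^{-B}=1/4$, screening satisfies
$$\mathbb P_\theta(\eta\ne\theta)\le\mathbb E_\theta|D_{\eta\theta}|\le\tfrac14.$$
Lemma 9 then gives $\alpha\ge9/16$. If $i^\eta\notin I(\theta)$, then $\eta\ne\theta$ and $a^\eta(D_{\eta\theta})\ge\ell$. An epoch therefore gives a wrong answer with probability at most $\delta/4$. The total error probability is at most $4\delta/9$.

Lemmas 7 and 9 give
$$(V_\eta-V_\theta)\,\mathbb P_\theta(A\mid\eta)\le(V_\eta-V_\theta)^+e^{-\psi(V_\eta-V_\theta)}\le4H\,\mathbf 1\{\eta\ne\theta\}.\tag{23}$$
Screening costs at most $H(B+2)$ in expectation. Using $c\cdot a^\eta=V_\eta$ in (22), one epoch costs at most
$$H(B+2)+(\alpha V_\theta+H)+2H+\tfrac12H(B+2)=\alpha V_\theta+H\big(\tfrac32B+6\big).$$
Dividing by $\alpha$ yields $\mathbb E_\theta N\le V_\theta+H(3\log p+15)$.

For the other side of (5), apply (6) with $r=H(3\log p+15)$ and use $2\log(16+3\log p)\le\log p+11$. ∎

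## C THE ITERATED-LOGARITHM EXPANSION

*Proof of Theorem 2.*

**The recursion terminates.** All coefficients in (9) are nonnegative. If $\kappa_k(\theta)=0$, then $\Lambda_{k+1}$ is empty for every answer, so $\kappa_{k+1}(\theta)=0$.

A lexicographic maximum over $\mathcal Y_\theta$ is attained at a vertex. There are $p$ constraints besides nonnegativity, so a vertex has at most $p$ nonzero coordinates. The levels are disjoint, so at most $p$ coefficients of $\theta$ are nonzero. Together, these facts give $\kappa_k(\theta)=0$ for all $k>p$. Consequently $\Lambda_k$ is empty for $k>p+1$.

**The series is nearly a fixed point.** Put $v_\theta=\sum_{k\le p}\kappa_k(\theta)L_k$. Fix $\theta$ and $i\in I(\theta)$, and evaluate (3) at $v$ for large $\ell$.

- If $\lambda\in\Lambda_1$, then $b_\lambda=L_1$.
- If $\lambda\in\Lambda_{k+1}$, then $(v_\theta-v_\lambda)/L_k$ has a positive limit, so $b_\lambda=L_{k+1}+O(1)$.
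- If $\lambda$ is in no level, its coefficient vector is lexicographically at least that of $\theta$, so $b_\lambda=0$.

The polytope $\mathcal Y_\theta$ is bounded and does not depend on $\ell$. Linear programming duality therefore gives
$$\Phi(v)_\theta=\min_{i\in I(\theta)}\max_{y\in\mathcal Y_\theta}\sum_{k=1}^{p+1}y(\Lambda_k)L_k+O(1).$$
There are finitely many answers and vertices, and $L_{k+1}/L_k\to0$. For large $\ell$, the order of the corresponding sums is thus the lexicographic order of their coefficients. By (9) and $\kappa_{p+1}(\theta)=0$, we get $\Phi(v)_\theta=v_\theta+O(1)$. Inequality (15) proves (10).

**Feasible instances.** Call $c_j$ the capacity of label $j$ in $\mathcal Y_\theta$. Fix a positive eligible route $P$. Every member of $\Lambda_1$ differs from $\theta$ on $U(P)$, so $y(\Lambda_1)\le c(P)$. Single-label reversals attain this bound and use no capacity outside $U(P)$. Hence $\kappa_1(\theta)=C_\theta$.

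Now let $c(P)=C_\theta$. Then $\Lambda_2$ consists of the assignments with $P$ positive and $C_\lambda<C_\theta$. They agree with $\theta$ on $U(P)$, so the first two levels can be maximized separately. For each such $\lambda$, the set $D_{\theta\lambda}$ contains all the $\theta$-negative labels of some eligible route cheaper than $C_\theta$. Conversely, reversing exactly those labels on any such route gives a member of $\Lambda_2$. Duality with (2) yields $\kappa_2(\theta)=F_\theta$.

**Infeasible instances.** Here $\Lambda_1$ is the set of feasible assignments. The same argument gives $\kappa_1(\theta)=F_\theta$, with an optimal $y$ that uses only the capacity of negative labels.

The level $\Lambda_2$ consists of the infeasible $\lambda$ with $F_\lambda<F_\theta$. Among infeasible assignments, making more labels negative cannot increase $F$. Thus, for $\lambda\in\Lambda_2$, reversing only the $\theta$-positive labels of $D_{\theta\lambda}$ also gives a member of $\Lambda_2$. The second level can therefore be maximized using only the capacity of positive labels. Duality gives the stated formula. ∎

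## D SELECTIVE SCREENING AND OTHER MODELS

*Proof of Theorem 3.*

**A local benchmark.** The sets $J_\theta$ form a chain under inclusion, and $H_\theta>1$. Call $\lambda$ a *twin* of $\theta$ if they agree on $J_\theta$. Twins have the same $C$, the same $J$, and the same cheapest correct answers. In particular, being twins is an equivalence relation.

Define $\widetilde\Phi(v)_\theta$ by making four changes in (4):

- allow only cheapest correct answers;
- require $a$ to be supported on $J_\theta$;
- omit the constraints for twins of $\theta$;
- use $H_\theta$ in place of $H$ in $\psi$.

Each remaining set $D_{\theta\lambda}$ meets $J_\theta$, so the proof of Lemma 7 applies. It gives a unique fixed point with $0\le\widetilde V_\theta\le H_\theta\ell$. It also shows that the optimal targets meet the modified $\psi$-requirement against every non-twin. The map $\widetilde\Phi$ preserves vectors that are constant on twins, so $\widetilde V$ is constant on twins.

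For feasible $\theta$, the equations indexed by $\{\lambda:C_\lambda\le C_\theta\}$ form a closed system. After twins are identified, this system involves only the labels in $J_\theta$ and the routes of cost at most $C_\theta$. Its solution is unique, so adding more expensive routes does not change $\widetilde V_\theta$.

**Comparison with $V$.** By (15), it suffices to show that $\Phi(\widetilde V)=\widetilde V+O(1)$. At an infeasible $\theta$, the two programs coincide.

Let $\theta$ be feasible. At $v=\widetilde V$, the inner value in (4) for a route $P$ lies between $c(P)\ell$ and $c(P)\ell+H\log(1+\ell)$. For large $\ell$, only cheapest routes can attain the minimum. Fix such a route $P$.

Given $\lambda$, let $\lambda'$ agree with $\lambda$ on $J_\theta$ and with $\theta$ elsewhere. The route $P$ is correct for both $\lambda$ and $\lambda'$ or for neither. If it is correct, then $J_\lambda\subseteq J_\theta$, so they are twins. In either case $b_{\lambda'}=b_\lambda$, where $b_\theta=0$. Since $D_{\theta\lambda'}=D_{\theta\lambda}\cap J_\theta$, setting $a$ to zero outside $J_\theta$ preserves feasibility. The constraints for twins of $\theta$ are vacuous. Finally, replacing $H$ by $H_\theta$ changes $\psi$ by at most $\log(H/H_\theta)$. The two values therefore differ by $O(1)$.

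**The explicit bound.** Let $P$ be a cheapest positive eligible route. The vector $\ell\mathbf 1_{U(P)}+\log(1+\ell)\mathbf 1_{J_\theta}$ is feasible in the local program, so
$$\widetilde V_\theta\le C_\theta\ell+H_\theta\log(1+\ell).$$
Single-label reversals give $\widetilde V_\lambda\ge C_\lambda\ell$ for every feasible $\lambda$.

Suppose $P\in I(\lambda)$. If $C_\lambda=C_\theta$, these bounds show that the requirement against $\lambda$ is at most $\log(1+\log(1+\ell))$. If $C_\lambda<C_\theta$, the requirement is at most $\log(1+\ell)$, and an optimizer $x$ of (2) has $x(D_{\theta\lambda})\ge1$. This optimizer is supported on $J_\theta$. Hence
$$a=\ell\mathbf 1_{U(P)}+\log(1+\ell)\,x+\log\big(1+\log(1+\ell)\big)\mathbf 1_{J_\theta}$$
is feasible, which proves (12).

**The policy.** Let $J^k$ be the largest set among $\varnothing$ and the sets $J_\lambda$ that satisfies $d(J^k)\le2^k$. Put $B_k=k\log16$. An epoch runs stages $k=1,2,\dots$.

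Stage $k$ screens $J^k$ on fresh streams at level $B_k$. It extends the verdicts to a vector $\eta$ by making all other labels negative. If $J_\eta\not\subseteq J^k$, the next stage begins. Otherwise, the policy runs the interleaved verification on $J_\eta$, with the local targets for $\eta$ and failure level $B_k$. A pass outputs the local answer for $\eta$, and a failure begins a new epoch. The number of stages is bounded, because eventually $J^k$ contains every $J_\lambda$.

**Correctness.** Since $|J^k|\le2^k$, the expected number of wrong verdicts in stage $k$ is at most $8^{-k}$. Thus all verdicts in an epoch are correct with probability at least $6/7$.

Put $k_\theta=\lceil\log_2H_\theta\rceil\ge1$. A stage $k$ with correct verdicts starts verification exactly when $k\ge k_\theta$, and its guess is then a twin of $\theta$. By Lemma 9, an epoch produces an answer with probability $\alpha\ge\frac67\cdot\frac78=\frac34$. A wrong answer requires a wrong screening verdict followed by a pass of conditional probability at most $\delta$. The total error probability is at most $\delta/(7\alpha)<\delta$.

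**Cost.** As in (23), $(\widetilde V_\eta-\widetilde V_\theta)\mathbb P_\theta(A\mid\eta)\le4H_\eta$. Apply Lemma 9 with $h=2^k$. Conditional on reaching stage $k$, its expected cost is at most $\widetilde V_\theta$ times its probability of producing an answer, plus
$$2^k\big[(B_k+2)(1+2\cdot8^{-k})+6\big]\le12k\,2^k.$$
A stage $k>k_\theta$ is reached only if stage $k-1$ has a wrong verdict. One epoch therefore costs at most
$$\alpha\widetilde V_\theta+12\sum_{k\le k_\theta}k2^k+12\sum_{k\ge2}k2^k8^{1-k}\le\alpha\widetilde V_\theta+48H_\theta\log_2H_\theta+43.$$
Here we used $\sum_{k\le n}k2^k=(n-1)2^{n+1}+2$. Dividing by $\alpha\ge3/4$ proves (11). ∎

*Proof of Proposition 4.* With $\mathcal S=\Theta$, the proofs of Theorem 1 and of (10) use no property of routes. The Gaussian law enters only through the increment means and (13), and the hypotheses supply both.

In Lemmas 8(iii) and 9, replace $c_j$ by $c_j^{\eta_j}$. This is the correct inverse mean when the guess is right. When the guess is wrong, the proof discards that term. In Appendix B.1, use
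$$W=\sum_j\big(c_j^+Z_j^++c_j^-Z_j^-\big)=\sum_j\Big[c_j^{\theta_j}\theta_jZ_j+(c_j^++c_j^-)(\theta_jZ_j)^-\Big].$$
This variable does not depend on $\theta$, satisfies (16), and is at least $\sum_jc_j^{\theta_j}(\theta_jZ_j)^+$. Those are the only properties of $W$ used there. The remaining steps are unchanged. ∎

## E PROOFS FOR THE EXAMPLES

*Proof of Proposition 5.* For an assignment $\lambda$, put $z_k=\mathbf 1\{\lambda_k=\theta_k^*\}$. Define $g_{p+1}=1$ and $g_k=z_k\vee\neg g_{k+1}$. Reading the ladder from its far end shows that $g_2=0$ exactly when some route avoiding label 1 is positive. Set
$$\mathcal A_0=\{z_1=1\},\qquad\mathcal A_k=\{z_1=\dots=z_k=1,\ g_{k+1}=1\}\quad(1\le k\le p).$$
Since $z_k=1$ implies $g_k=1$,
$$\mathcal A_k\subseteq\{z_1=\dots=z_k=1\}\subseteq\mathcal A_{k-1}.\tag{24}$$
We prove the following claim by induction on $k$: for $\lambda\in\mathcal A_{k-1}$, we have $\kappa_k(\lambda)=c_k$ if $\lambda\in\mathcal A_k$, and $\kappa_k(\lambda)<c_k$ otherwise. Since $\theta^*\in\mathcal A_p$, the proposition then follows from Theorem 2.

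For $k=1$, the claim holds because every route avoiding label 1 costs less than $c_1$.

Let $k\ge2$ and $\lambda\in\mathcal A_{k-1}$. Its only correct answer is edge 1. By the induction hypothesis, its levels are
$$\Lambda_1=\Theta\setminus\mathcal A_0,\qquad\Lambda_m=\mathcal A_{m-2}\setminus\mathcal A_{m-1}\quad(2\le m\le k).$$
Fix $m<k$. By (24), every member of $\Lambda_1\cup\dots\cup\Lambda_m$ differs from $\lambda$ on $[m]$. Their total dual weight is therefore at most $c_1+\dots+c_m$. Reversing label $m$ alone gives a member of $\Lambda_m$, because $g_{m+1}(\lambda)=1$. A lexicographic maximizer thus exhausts the capacities of labels $1,\dots,k-1$ on the first $k-1$ levels. It can do so without using any other capacity.

The members of $\Lambda_k$ that can still receive weight are those with $z_1=\dots=z_{k-1}=1$, $z_k=0$, and $g_{k+1}=1$. If $\lambda\in\mathcal A_k$, each of them differs from $\lambda$ at label $k$, and the reversal of label $k$ alone is one of them. Hence $\kappa_k(\lambda)=c_k$. Otherwise $g_{k+1}(\lambda)=0$, because $g_k(\lambda)=1$. Each of them then differs from $\lambda$ at a label greater than $k$, so $\kappa_k(\lambda)\le\sum_{j>k}c_j<c_k$. ∎

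*Proof of Proposition 6.* The fixed-point equations for feasible assignments form a closed system. All routes cost $m$, so the constant $m\ell$ solves that system. Hence $V_\theta=m\ell$ on every feasible instance.

We may assume that all expected costs are finite. Let $\theta$ have exactly $m$ positive labels, and let $\mathcal E_\theta$ be the event that its unique positive route is output. For a positive label $j$, let $q_{\theta j}$ be the probability of $\mathcal E_\theta$ when $j$ is reversed. Write $N_j$ for the number of queries of $j$.

Lemma 1 of Kaufmann et al. (2016) states that the expected query counts, weighted by the per-query divergences between two instances, sum to at least the binary divergence between the probabilities of any stopped event. Here it gives
$$\mathbb E_\theta N_j\ge\mathrm{kl}\big(\mathbb P_\theta(\mathcal E_\theta),q_{\theta j}\big)\ge(1-\delta)\log(1/q_{\theta j})-\log2.$$
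Each assignment with $m-1$ positive labels arises from exactly $m+1$ pairs $(\theta,j)$. The corresponding events are disjoint, and all are errors under that assignment. The average of $q_{\theta j}$ is therefore at most $\delta/(m+1)$. By Jensen's inequality, the average of $\mathbb E_\theta N$ over these $\theta$ is at least
$$m\big[(1-\delta)\big(\ell+\log(m+1)\big)-\log2\big].$$
The first claim follows from $\delta\le1/2$ and $\delta\ell\le1/e$.

On the all-negative instance, $x_j=1/m$ is feasible in (2) and costs 2. Averaging the constraints of (2) shows that no smaller value is possible. A set of labels meeting every $m$-element subset of $[2m]$ has at least $m+1$ members. ∎
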